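# THE PRICE OF THE PARTITION FUNCTION IN CLIPPED POLICY-SPACE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum Cross-Entropy Policy Optimization (MCPO) regresses a policy toward the KL-regularized optimum after replacing the intractable partition function with a convenient constant. Without clipping, this constant only rescales the gradient. With clipping, however, it decides which actions can be told apart. We ask which constant is best, and what it costs not to know the true one. In the tabular softmax model with small steps, **the cost is exactly a factor of two, and one sampled response suffices to achieve it.** We normalize the target by a response drawn from the current policy and clip the log-ratio at $\pm h$. On every problem, at every horizon, and in **every $f$-divergence at once**, the expected update matches the best omniscient method with the same clipping range, using $2h/(1-e^{-h})\approx2+h$ times as many steps. With a single draw per step, nearly the same guarantee holds with high probability, independently of the number of actions and the reward scale. No group size improves the factor two for the forward KL divergence. The exact partition function removes it for that divergence, but can be arbitrarily slow for the RL objective.

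## 1 INTRODUCTION

KL-regularized reinforcement learning (RL) for large language models (LLMs) has an optimal policy $\pi^*$ that is known up to its partition function $Z$. MCPO (Anonymous, 2026) exploits this directly. It replaces $Z$ with the exponentiated mean reward of a batch, and weights each response by the clipped ratio between the resulting target and the current policy. The replacement is justified by the fact that multiplying the target by a constant does not change the direction of the cross-entropy gradient.

Clipping breaks this invariance. The constant positions the clipping window, and all actions on one side of the window receive the same weight. The convergence analysis of MCPO therefore assumes that the weights are not all saturated at one boundary. This leaves a basic question open: **which normalizer should a clipped update use, and how many steps are lost by not knowing $Z$?**

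We answer it against the strongest benchmark in the model. This is an omniscient method that obeys the same clipping range, but knows $\pi^*$, the horizon, and the divergence by which it will be judged. One might expect that competing with it requires a good estimate of $Z$. Instead, it suffices to draw one response, which we call the **anchor**, and scale the target so that it agrees with the current policy on that response.

Our contributions are the following:

- We show that the mean-reward normalizer can stall far from $\pi^*$. The exact $Z$ is asymptotically optimal for the forward KL divergence, yet arbitrarily slow for the RL objective (Lemma 1).
- We prove that anchored updates are within a factor $2+O(h)$ of the omniscient method in all $f$-divergences simultaneously, with a sharp one-step constant (Theorem 1). Versions hold for one random anchor per step (Theorem 2) and for MCPO's own ratio weights (Theorem 3).
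- We prove that the factor two is optimal. Sample-based rules need it for the forward KL divergence alone, and even omniscient methods need it for both KL divergences together (Theorem 4).

## 2 RELATED WORK

Several methods avoid the partition function. Xu et al. (2026) characterize the implicit regularization caused by substituting the mean reward in a squared loss. VarGrad (Richter et al., 2020) and KLPO (Zhang, 2026) fit the constant by least squares, and Fawkes & Hartford (2026) derive a separate loss and batch normalizer for each $f$-divergence. REBEL (Gao et al., 2024) cancels the constant between two responses. Our objective combines this cancellation with the loss of Huber (1964), and for small $h$ it resembles rank-based natural gradients (Ollivier et al., 2017). We claim no novelty for these ingredients. On convergence, Cen et al. (2022) prove linear rates for unclipped regularized natural policy gradient. Huang et al. (2026) prove polynomial, coverage-based bounds for PPO-, Kimi- and REBEL-style methods, in a richer model with features and sampled gradients. For clipped MCPO, Anonymous (2026) gives descent and asymptotic convergence under the non-saturation assumption. In contrast to these results, we compare with the best possible trajectory on each instance and determine the optimal constant.

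The closest mathematical precedent comes from private sampling. Husain et al. (2020) project a distribution onto a band of bounded density ratios by clipping, and Park et al. (2024) show that such a projection is optimal for all $f$-divergences. Applied to the band $[e^{-T}\pi_0,e^T\pi_0]$, their argument already gives a factor of two for an omniscient method, and our Lemma 2 is an adaptation of it. That projection, however, needs a normalizer that solves an equation over the whole action space. We show that one sampled response can replace this normalizer, and that two is optimal.

## 3 PRELIMINARY

**Optimal Policy.** We fix one prompt and a finite action set. All policies have full support. The objective $J(\pi)=\mathbb E_\pi[r]-\beta\,\mathbb D_{\rm KL}(\pi\|\pi_{\rm ref})$ is maximized by $\pi^*=\pi_{\rm ref}e^{r/\beta}/Z$. The *residual* of $\pi$ is

$$x_\pi(a)=\log\frac{\pi^*(a)}{\pi(a)}.$$

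Differences of residuals can be computed without $Z$. For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let

$$D_f(\pi)=\sum_a\pi^*(a)\,f\!\left(\frac{\pi(a)}{\pi^*(a)}\right).$$

Two cases matter most. The forward divergence $D_{\rm fwd}(\pi)=\mathbb D_{\rm KL}(\pi^*\|\pi)$ is MCPO's measure of progress. The reverse divergence $D_{\rm rev}(\pi)=\mathbb D_{\rm KL}(\pi\|\pi^*)$ equals $(J(\pi^*)-J(\pi))/\beta$.

**Tabular Updates.** As in the analysis of MCPO, an ascent direction $\mathbb E_{\pi_j}[g_j(a)\nabla\log\pi_j(a)]$ produces the natural-gradient update

$$\pi_{j+1}(a)\propto\pi_j(a)\,e^{g_j(a)}.\tag{1}$$

The learning rate is absorbed into the weights $g_j$. A method has *budget* $h$ if $|g_j|\le h$. We write $[y]_h=\operatorname{clip}(y,-h,h)$.

**The Omniscient Benchmark.** Let $d(\pi,\sigma)=\max\log(\sigma/\pi)-\min\log(\sigma/\pi)$ be Hilbert's projective metric, and let $\mathbb B(\pi,T)$ be its closed ball of radius $T$ around $\pi$. Define

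$$\mathrm{OPT}_f(\pi,T)=\min_{\sigma\in\mathbb B(\pi,T)}D_f(\sigma).$$

The policies reachable in $n$ steps of budget $h$ are exactly $\mathbb B(\pi_0,2nh)$. The best value that any such method can attain is therefore $\mathrm{OPT}_f(\pi_0,2nh)$.

## 4 MOTIVATION: THE NORMALIZER MATTERS UNDER CLIPPING

Tabular MCPO uses the weights

$$g_j=\eta_j\operatorname{clip}\!\left(\frac{\pi_{\rm ref}\,e^{r/\beta}}{\widehat Z_j\,\pi_j}-1,\ \tau_l,\ \tau_u\right),\qquad \widehat Z_j=e^{\bar r_j/\beta},\tag{2}$$

where $\bar r_j$ is the mean reward of a batch of $G$ actions and $-1<\tau_l<0<\tau_u$. The apparent ideal is the exact normalizer, for which we consider $g_j=[x_{\pi_j}]_h$. Neither choice is satisfactory.

**Lemma 1.**

1. *Fix $G,\tau_l,\tau_u,\eta$ and $M\ge1+\tau_u$. There is a two-action problem with rewards $1$ and $0$ in which $\pi^*$ gives the rewarded action odds at least $M$. Started from $\pi_{\rm ref}$ with $0<\eta_j\le\eta$, Equation 2 never gives it odds above $2\tau_ue^{\eta(\tau_u-\tau_l)}$, whichever batches are drawn.*
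2. *With the exact normalizer, $D_{\rm fwd}(\pi_k)\le\mathrm{OPT}_{\rm fwd}(\pi_0,2kh)+2kh(e^h-1)$ on every problem.*
3. *With the exact normalizer, for all $k$, $h$ and $T>0$ there is a three-action problem with $D_{\rm rev}(\pi_k)>\mathrm{OPT}_{\rm rev}(\pi_0,T)$.*

With MCPO's thresholds $(-0.28,0.3)$ and $\eta\le0.1$, part 1 keeps the success probability below 39% while the optimum is arbitrarily close to 100%. The non-saturation assumption thus fails along the actual trajectory. Part 2 says that knowing $Z$ matches the benchmark in forward KL as $h\to0$ with $kh$ fixed. Part 3 says that, for the RL objective, any number of such steps can lose to one arbitrarily small step. We therefore look for a normalizer that does not try to estimate $Z$.

## 5 ANCHORED POLICY-SPACE REGRESSION

### 5.1 ANCHORED TARGET

**Definition.** Draw an anchor $b\sim\pi$ and set

$$\widehat Z=\frac{\pi_{\rm ref}(b)\,e^{r(b)/\beta}}{\pi(b)},\qquad\hat\pi^*=\frac{\pi_{\rm ref}\,e^{r/\beta}}{\widehat Z}.$$

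**Properties.** We have $\log(\hat\pi^*(a)/\pi(a))=x_\pi(a)-x_\pi(b)$. The anchor lies at the center of the clipping window, so the weights can never all saturate.

### 5.2 POLICY UPDATE OBJECTIVES

**Definition.** We study two choices of weights in Equation 1:

$$\text{averaged:}\qquad g_j(a)=\mathbb E_{b\sim\pi_j}\,[x_{\pi_j}(a)-x_{\pi_j}(b)]_h,\tag{3}$$

$$\text{single anchor:}\qquad g_j(a)=[x_{\pi_j}(a)-x_{\pi_j}(b_j)]_h,\quad b_j\sim\pi_j.\tag{4}$$

**Properties.** Both have budget $h$. Let $H_h$ be the Huber loss, so that $H_h'(y)=[y]_h$. Equation 3 is the natural-gradient step on

$$\tfrac12\,\mathbb E_{a,b\sim\mathrm{sg}[\pi_\theta]}\,H_h\big(x_{\pi_\theta}(a)-x_{\pi_\theta}(b)\big),$$

where $\mathrm{sg}$ stops gradients. Any group of $G\ge2$ responses gives an unbiased estimate of this gradient, with weights in $[-h,h]$.

### 5.3 THEORETICAL ANALYSIS

**All Divergences at Once.** The main result needs no assumption on the rewards, the initial policy, saturation, or the size of $h$.

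**Theorem 1.** *Let $h>0$ and $\kappa=1-e^{-h}$. The iterates of Equation 3 satisfy*

$$D_f(\pi_k)\le\mathrm{OPT}_f(\pi_0,k\kappa)\qquad\text{for every }k\text{ and every }f.$$

*For $k=1$, the statement is false if $\kappa$ is replaced by any larger number.*

Whatever an omniscient method achieves in $n$ steps is therefore achieved in $\lceil 2nh/\kappa\rceil\le\lceil(2+2h)n\rceil$ anchored steps. The benchmark may follow a different trajectory for each $f$ and $n$, and one anchored trajectory matches them all. In particular, from $\pi_0=\pi_{\rm ref}$ the iterates equal $\pi^*$ as soon as $k\kappa\ge(\max r-\min r)/\beta$.

**One Sample per Step.** Averaging over the anchor is not essential.

**Theorem 2.** *Let $h,\delta\in(0,1)$, $k\ge1$ and $\ell=\log\frac{20k}{h\delta^2}$. Suppose that*

$$T=h\left((1-h)k-2\sqrt{k\ell}-1\right)\ge0.$$

*With probability at least $1-\delta$, the iterates of Equation 4 satisfy $D_f(\pi_k)\le\mathrm{OPT}_f(\pi_0,T)$ for every $f$.*

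The radius $T$ does not depend on the number of actions, on $r/\beta$, or on how well $\pi_0$ covers $\pi^*$.

**MCPO's Own Weights.** The improvement comes from the normalizer. It persists, up to a fixed tolerance, if we keep the ratio weights of Equation 2 and pass to continuous time.

**Theorem 3.** *Let $\tau\in(0,1)$, $\psi(y)=[e^y-1]_\tau$, $w=-\log(1-\tau)$ and $\gamma=\tau-\tau^2/2$. Let $\frac{d}{dt}\log\pi_t=g_t-\mathbb E_{\pi_t}g_t$, where $g_t(a)=\mathbb E_{b\sim\pi_t}\psi(x_{\pi_t}(a)-x_{\pi_t}(b))$. Then, for every $t\ge0$ and every $f$,*

$$\mathrm{OPT}_f(\pi_t,2w)\le\mathrm{OPT}_f(\pi_0,2w+\gamma t).$$

*In particular, $D_{\rm fwd}(\pi_t)\le\mathrm{OPT}_{\rm fwd}(\pi_0,\gamma t)+2w$.*

An omniscient flow with weights in $[-\tau,\tau]$ reaches radius $2\tau t$, so the factor is again $2+O(\tau)$.

## 6 OPTIMALITY OF THE FACTOR TWO

**Sampled Rules.** The *record* of action $a$ at step $j$ is $(r(a)/\beta,\pi_{\rm ref}(a),\pi_j(a))$. A *sampled rule* starts at $\pi_{\rm ref}$ and, at step $j$, stores the records of $G$ independent draws from $\pi_j$. Its weight $g_j(a)\in[-h,h]$ is a continuous function of the current record of $a$ and all stored records, optionally averaged over the draws of step $j$. These functions may depend on $j$, but not on the problem. This class contains Equation 2 (after centering its weights), Equations 3 and 4, and rules that keep running estimates of $Z$.

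**Theorem 4.** *Let $0<R<T$.*

1. *There is a three-action problem in which no $\pi\in\mathbb B(\pi_0,2R)$ satisfies both $D_{\rm fwd}(\pi)\le\mathrm{OPT}_{\rm fwd}(\pi_0,T)$ and $D_{\rm rev}(\pi)\le\mathrm{OPT}_{\rm rev}(\pi_0,T)$.*
2. *There is $c=c(R,T)>0$ with the following property. For every $G$, every $k,h$ with $kh\le R$, and every sampled rule, some problem with at most three actions has $D_{\rm fwd}(\pi_k)\ge\mathrm{OPT}_{\rm fwd}(\pi_0,T)+c$ with probability at least $1/2$.*

In either setting, $k$ steps cannot be guaranteed to match a radius above $kh$, which is half the omniscient radius. Table 1 collects the results.

*Table 1: Worst-case number of steps per omniscient step, as $h\to0$ with $kh$ fixed. The entry 1 allows the vanishing additive error of Lemma 1.*

| Normalizer | Forward KL | All $f$-divergences at once |
|---|---|---|
| Mean reward (Equation 2) | can stall | can stall |
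| Exact $Z$ | 1 | unbounded |
| **One sampled response** | **2** | **2** |
| Best sampled rule, any $G$ | 2 | 2 |
| Best omniscient method | 1 | 2 |

## 7 CONCLUSION

Under clipping, the normalizer determines how fast policy-space regression can move. In the tabular model, not knowing $Z$ costs a factor of two in forward KL, and larger groups do not reduce this cost. One anchored response attains that factor, and for the same price it also competes in the RL objective and in every other $f$-divergence.

## A THEORETICAL ANALYSIS OF EXISTING NORMALIZERS

### A.1 THE MEAN REWARD

*Proof of Lemma 1(1).* Name the actions by their rewards, and let $\pi_{\rm ref}(1)=Me^{-1/\beta}$. The optimal odds are $M/\pi_{\rm ref}(0)\ge M$. At odds $o=\pi(1)/\pi(0)$, the two values of $\pi_{\rm ref}e^{r/\beta}/\pi$ are $M(1+1/o)$ and $\pi_{\rm ref}(0)(1+o)$.

Let $I=[2\tau_u,\,2\tau_ue^{\eta(\tau_u-\tau_l)}]$. For small enough $\beta$, the initial odds lie below $I$, and for every $o\in I$ both values lie in $[1+\tau_u,\ (1+\tau_l)e^{1/(G\beta)}]$. Every batch has either $\widehat Z=1$ or $\widehat Z\ge e^{1/(G\beta)}$. For $o\in I$, both weights are clipped to $\tau_u$ in the first case and to $\tau_l$ in the second, so the policy does not move. One step changes $\log o$ by at most $\eta(\tau_u-\tau_l)$, so the odds cannot jump over $I$. □

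### A.2 THE EXACT PARTITION FUNCTION

*Proof of Lemma 1(2).* Write $x_j=x_{\pi_j}$. Then $x_{j+1}=x_j-[x_j]_h+\log\mathbb E_{\pi_j}e^{g_j}$, and the last term lies in $[-h,h]$. Hence $x_{j+1}(a)>h$ implies $x_j(a)>h$, and $x_{j+1}(a)<-h$ implies $x_j(a)<-h$. So $U=\sum_{j<k}g_j$ equals $kh$ where $x_k>h$, and equals $-kh$ where $x_k<-h$.

Every member of $\mathbb B(\pi_0,2kh)$ has the form $\sigma_u\propto\pi_0e^u$ with $|u|\le kh$. The map $u\mapsto D_{\rm fwd}(\sigma_u)$ is convex with gradient $\sigma_u-\pi^*$. Therefore

$$D_{\rm fwd}(\pi_k)-D_{\rm fwd}(\sigma_u)\le\sum_a\big(\pi^*(a)-\pi_k(a)\big)\big(u(a)-U(a)\big).$$

Terms with $|x_k(a)|>h$ are nonpositive. Every other term is at most $2kh(e^h-1)\pi_k(a)$. □

*Proof of Lemma 1(3).* Take $\pi_0=(\epsilon,\frac{1-\epsilon}2,\frac{1-\epsilon}2)$ and $\pi^*\propto(1,\epsilon,\epsilon e^{-M})$. Choose $\epsilon$ so small that $\nu=\frac12(1-\epsilon e^{2kh})$ exceeds both $\epsilon e^h$ and $1/(1+e^T)$.

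For $j\le k$ we have $\pi_j(1)\le\epsilon e^{2kh}$. By induction, $\pi_j(2)=\pi_j(3)\ge\nu$ and both actions receive weight $-h$. The policy $\sigma\propto\pi_0\cdot(1,1,e^{-T})$ lies in $\mathbb B(\pi_0,T)$ and has $\sigma(3)\le1/(1+e^T)<\nu$. As $M\to\infty$, we have $D_{\rm rev}(\pi)=M\pi(3)+O(1)$ uniformly in $\pi$. Hence $D_{\rm rev}(\sigma)<D_{\rm rev}(\pi_k)$ for large $M$. □

## B PROOFS

A *cut* of $\pi$ is a nonempty proper set of the form $\{x_\pi>t\}$. The cuts of a policy are nested. We write $f'_+$ for the right derivative of $f$.

**Lemma 2** (after Park et al., 2024). *For every $\sigma\in\mathbb B(\pi,T)$ there is $c\in\mathbb R$ such that $\sigma_c\propto\pi\exp(\operatorname{clip}(x_\pi,c,c+T))$ satisfies $D_f(\sigma_c)\le D_f(\sigma)$ for every $f$.*

*Proof.* Choose $m$ with $m\pi\le\sigma\le me^T\pi$, so that $m\le1\le me^T$. By continuity, there is $\lambda>0$ for which $\sigma'=\operatorname{clip}(\lambda\pi^*,m\pi,me^T\pi)$ sums to one. This is $\sigma_c$ with $c=\log(m/\lambda)$.

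At each action, $\sigma'/\pi^*$ lies between $\lambda$ and $\sigma/\pi^*$. The convex function $t\mapsto f(t)-f'_+(\lambda)t$ is minimized at $\lambda$, so it is no larger at $\sigma'/\pi^*$ than at $\sigma/\pi^*$. Averaging under $\pi^*$ cancels the linear terms. □

**Lemma 3.** *If $\pi(A)\ge\sigma(A)$ for every cut $A$ of $\pi$, then $D_f(\pi)\le D_f(\sigma)$ for every $f$.*

*Proof.* By convexity, $D_f(\sigma)-D_f(\pi)\ge\sum_av(a)(\pi(a)-\sigma(a))$, where $v=-f'_+(e^{-x_\pi})$. Since $v$ is nondecreasing in $x_\pi$, it is a constant plus a nonnegative combination of indicators of cuts. □

The next inequality is the source of the constant $\kappa=1-e^{-h}$. Note that $\kappa<\min(h,1)$.

**Lemma 4.** *Let $X\le0$ be a finitely supported random variable, $X'$ an independent copy, and $\bar g(x)=\mathbb E[x-X']_h$. Put $y=\mathbb E\max(X,-h)$. Then*

$$\mathbb E\,e^{\bar g(X)+y}\le\mathbb E\,e^{\max(X,-\kappa)}.$$

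*Proof.* Call a value *low* if it is below $-h$, and *high* otherwise. Let $q=\Pr(X\text{ low})$ and $s=1-q$. If $s=0$, take the conditional law of a high value to be the point mass at $0$.

Define $\phi(x,x')=x-x'$ if both values are high, and $\phi(x,x')=h\operatorname{sign}(x-x')$ otherwise. Let $\tilde g(x)=\mathbb E\,\phi(x,X')$. The difference $\zeta(x,x')=\phi(x,x')-[x-x']_h$ is antisymmetric, and it is nonnegative for $x\ge x'$. Since $\bar g$ is nondecreasing,

$$\mathbb Ee^{\tilde g(X)}-\mathbb Ee^{\bar g(X)}\ge\mathbb E\big[e^{\bar g(X)}\zeta(X,X')\big]=\tfrac12\mathbb E\big[(e^{\bar g(X)}-e^{\bar g(X')})\zeta(X,X')\big]\ge0.$$

It therefore suffices to prove the bound for $\tilde g$.

Let $\bar x=\mathbb E[X\mid\text{high}]$, so that $y=s\bar x-qh$. Direct computation gives

$$\tilde g(x)+y=\begin{cases}sx,&x\text{ high},\\-h+s\bar x+qh\,\rho(x),&x\text{ low},\end{cases}$$

where $\rho(x)=\mathbb E[\operatorname{sign}(x-X')\mid X'\text{ low}]$. Split $[-1,1]$ into consecutive intervals, one for each low value in increasing order, with lengths equal to twice their conditional probabilities. Then $\rho(x)$ is the midpoint of the interval of $x$. For $q>0$, Jensen's inequality gives $\mathbb E[e^{qh\rho(X)}\mid\text{low}]\le\sinh(qh)/(qh)$. With $W=\mathbb E[e^{sX}\mid\text{high}]\ge e^{s\bar x}$, we obtain

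$$\mathbb Ee^{\tilde g(X)+y}\le W\left(1-q+e^{-h}\,\frac{\sinh(qh)}h\right).$$

Comparing power series shows that $\sinh(qh)/h\le q+q^2(\cosh h-1)/3$. Also $e^{-h}(\cosh h-1)=\kappa^2/2$. The bracket is thus at most $1-q\kappa+(q\kappa)^2/6\le e^{-q\kappa}$, where we used $q\kappa\le1$. Finally, by convexity,

$$We^{-q\kappa}=\mathbb E[e^{sX+q(-\kappa)}\mid\text{high}]\le s\,\mathbb E[e^X\mid\text{high}]+qe^{-\kappa}\le\mathbb Ee^{\max(X,-\kappa)}.\qquad\square$$

### B.1 PROOF OF THEOREM 1

**One step.** Let $\pi^+\propto\pi e^g$ be the update of Equation 3, and write $x_a=x_\pi(a)$. The weight $g$ is a nondecreasing, 1-Lipschitz function of $x$. Hence $x-g$ is nondecreasing in $x$, and every cut of $\pi^+$ is a cut of $\pi$. By Lemmas 2 and 3, it suffices to prove

$$\pi^+(A)\ge\sigma_c(A)\tag{5}$$

for every cut $A=\{x>t\}$ and every $\sigma_c\propto\pi\exp(\operatorname{clip}(x,c,c+\kappa))$. Let $B=A^c$.

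For $c\le t-\kappa$, write the exponent as $\operatorname{clip}(x-c-\kappa,-\kappa,0)$. It vanishes on $A$ and is nonincreasing in $c$, so $\sigma_c(A)\le\sigma_{t-\kappa}(A)$. For $c\ge t$, write it as $\operatorname{clip}(x-c,0,\kappa)$. It vanishes on $B$, so $\sigma_c(A)\le\sigma_t(A)$. We may therefore assume $c\le t\le c+\kappa$.

Shift $x$, $c$ and $t$ by a common constant so that $c=-\kappa$. Then

$$x>-\kappa\text{ on }A,\qquad x\le0\text{ on }B,\qquad\sigma:=\sigma_c\propto\pi e^u,\quad u=\operatorname{clip}(x,-\kappa,0).$$

Define

$$\xi(a,b)=[x_a-x_b]_h-(u_a-u_b),\qquad\Xi(a)=\sum_b\pi(b)\,\xi(a,b).$$

Then $\pi^+\propto\sigma e^\Xi$. The function $\xi$ is antisymmetric, and $\xi(a,b)\ge0$ when $x_a\ge x_b$. Let $\mu=\pi(\cdot\mid B)$, and put

$$m(b)=\max(x_b,-\kappa)-\max(x_b,-h),\qquad\bar m=\mathbb E_\mu m.$$

Equation 5 will follow from

$$\mathbb E_\sigma[e^\Xi\mid A]\ \ge\ e^{\pi(B)\bar m}\ \ge\ \mathbb E_\sigma[e^\Xi\mid B].\tag{6}$$

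*Left inequality.* For $a\in A$ and $b\in B$ we have $\xi(a,b)\ge m(b)$. This is clear if $x_b\ge-\kappa$, since then $m(b)=0$. Otherwise $u_b=-\kappa$ and $u_a=\min(x_a,0)$, so

$$\xi(a,b)=\min(h-u_a,\ x_a-u_a-x_b)-\kappa\ge\min(h,-x_b)-\kappa=m(b).$$

Pairs inside $A$ contribute nonnegatively, because

$$\sum_{a,b\in A}\pi(a)\pi(b)e^{u_a}\xi(a,b)=\tfrac12\sum_{a,b\in A}\pi(a)\pi(b)(e^{u_a}-e^{u_b})\xi(a,b)\ge0.$$

Thus $\mathbb E_\sigma[\Xi\mid A]\ge\pi(B)\bar m$, and Jensen's inequality gives the claim.

*Right inequality.* Let $a\in B$. Since $\xi(a,b)\le0$ for $b\in A$, we have $\Xi(a)\le\pi(B)\bar\Xi(a)$, where $\bar\Xi(a)=\mathbb E_{b\sim\mu}\xi(a,b)$. Apply Lemma 4 to the law of $x$ under $\mu$. On $B$ we have $u=\max(x,-\kappa)$ and

$$u+\bar\Xi=\bar g(x)+\mathbb E_\mu u=\bar g(x)+y+\bar m.$$

Therefore

$$\mathbb E_\sigma[e^{\bar\Xi}\mid B]=e^{\bar m}\,\frac{\mathbb E_\mu e^{\bar g(x)+y}}{\mathbb E_\mu e^u}\le e^{\bar m}.$$

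Concavity of $z\mapsto z^{\pi(B)}$ completes Equation 6. We have shown that $D_f(\pi^+)\le\mathrm{OPT}_f(\pi,\kappa)$ for every $f$.

**Many steps.** We use the theorem of Blackwell (1953): if $D_f(\pi)\le D_f(\sigma)$ for every convex $f$, then some stochastic matrix $P$ satisfies $\pi^*P=\pi^*$ and $\sigma P=\pi$.

Assume the claim for $k$, and let $\sigma\in\mathbb B(\pi_0,(k+1)\kappa)$. The policy $\sigma^-\propto\pi_0^{1/(k+1)}\sigma^{k/(k+1)}$ satisfies $d(\pi_0,\sigma^-)\le k\kappa$ and $d(\sigma^-,\sigma)\le\kappa$. By the inductive hypothesis and Blackwell's theorem, there is $P$ with $\pi^*P=\pi^*$ and $\sigma^-P=\pi_k$.

For some $\alpha>0$ we have $\alpha\sigma^-\le\sigma\le\alpha e^\kappa\sigma^-$. Multiplying by $P$ gives $\sigma P\in\mathbb B(\pi_k,\kappa)$, as in Birkhoff (1957). The one-step bound and the data-processing inequality now give

$$D_f(\pi_{k+1})\le D_f(\sigma P)\le D_f(\sigma).$$

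**Sharpness.** It suffices to treat $\kappa<T\le h$. Take $\pi=(\epsilon,(1-\epsilon)(1-q),(1-\epsilon)q)$, with residuals $(0,-T,-T-h)$ up to a constant. Let $\sigma\propto\pi\cdot(e^T,1,1)$. As $\epsilon\to0$, the weights tend to $((1-q)T+qh,\ qh,\ -(1-q)h)$, and so

$$\frac{\pi^+(1)}{\sigma(1)}\to\frac{e^{-qT}}{1-q\kappa}.$$

Since $T>\kappa$, this limit is below one for small $q$. The ratio $\sigma/\pi^*$ attains its minimum $\alpha\le1$ at action 1. For $f(t)=(\alpha-t)_+$ and small $\epsilon$, we get $D_f(\sigma)=0<D_f(\pi^+)$. □

### B.2 PROOF OF THEOREM 2

Write $x_j=x_{\pi_j}$. The *window* at step $j$ is $\{a:|x_j(a)-x_j(b_j)|\le h\}$. The residual $x_{j+1}$ is a nondecreasing function of $x_j$ and is constant on the window. Hence every cut of $\pi_{j+1}$ is a cut of $\pi_j$, and it either contains the window or lies above it.

Set

$$O_j(A)=\frac{\pi_j(A^c)}{\pi_j(A)},\qquad\theta=h+\sqrt{\ell/k},\qquad\lambda=\frac\theta h\ge1,\qquad s=k\theta+\frac\ell\theta.$$

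Then $s\le kh+2\sqrt{k\ell}$, so $T\le h(k-1-s)$. For any distribution $\mu$ on actions, Jensen's inequality and antisymmetry give

$$\mathbb E_{b\sim\mu}\Big[\big(\mathbb E_{a\sim\mu}e^{[x_j(a)-x_j(b)]_h}\big)^{\pm\lambda}\Big]\le\mathbb E_{a,b\sim\mu}\,e^{\pm\lambda[x_j(a)-x_j(b)]_h}\le\cosh\theta.\tag{7}$$

**One supermartingale for a family of cuts.** Fix a family $\mathcal C$ of cuts of $\pi_0$. Let $M_j$ be the maximum of $O_j(A)^\lambda$ over those $A\in\mathcal C$ that are still cuts of $\pi_j$, with $M_j=0$ if none remain. We claim that

$$\mathbb E[M_{j+1}\mid b_0,\dots,b_{j-1}]\le e^{-\theta+\theta^2}M_j.\tag{8}$$

Assume $M_j>0$. The maximum is attained at the smallest remaining cut $A$. Put

$$B=A^c,\qquad K=\{b\in B:x_j(b)\ge\textstyle\min_Ax_j-h\},\qquad q=\pi_j(K\mid B).$$

If any cut remains after the step, let $A'\supseteq A$ be the smallest and let $Q=O_{j+1}(A')/O_j(A)$. Otherwise let $Q=0$. There are three cases.

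- If $b_j\in A$, then $A'$ contains the window, so its complement has weight $-h$. Hence $Q\le e^{-h}/\mathbb E_{\pi_j}[e^{g_j}\mid A]$.
- If $b_j\in K$, the window contains $K$ and a lowest action of $A$, so $A'$ contains the window. Its complement lies in $B\setminus K$ and has weight $-h$, while the weights on $A$ are nonnegative. Hence $Q\le e^{-h}(1-q)$.
- If $b_j\in B\setminus K$, then $A$ has weight $h$. Hence $Q\le e^{-h}\,\mathbb E_{\pi_j}[e^{g_j}\mid B]$.

Equation 7 gives $e^\theta\,\mathbb E[Q^\lambda\mid b_j\in A]\le\cosh\theta$. In the third case, apply Jensen's inequality, bound the weights on $K$ by $h$, and use the last inequality of Equation 7 on $B\setminus K$. Together with the second case, this gives

$$\begin{aligned}e^\theta\,\mathbb E[Q^\lambda\mid b_j\in B]&\le q(1-q)+(1-q)\big(qe^\theta+(1-q)\cosh\theta\big)\\&=\cosh\theta+q(1-e^{-\theta})-q^2(1+\sinh\theta)\\&\le\cosh\theta+\theta^2/4\ \le\ e^{\theta^2}.\end{aligned}$$

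This proves Equation 8.

**Central cuts.** Let $L=2kh+\log(4k/\delta)$. Divide the cuts with $|\log O_0(A)|\le L$ into at most $\lceil2L/h\rceil$ families, in each of which $\log O_0$ varies by at most $h$. For each family, Markov's inequality gives $M_k\le e^{\ell-k\theta+k\theta^2}M_0$ except with probability $e^{-\ell}$. On this event, every remaining cut of the family satisfies

$$O_k(A)\le e^{-h(k-1-s)}O_0(A)\le e^{-T}O_0(A).$$

Every $\sigma\in\mathbb B(\pi_0,T)$ has $\sigma(A^c)/\sigma(A)\ge e^{-T}O_0(A)$. Hence $\pi_k(A)\ge\sigma(A)$.

**Extreme cuts.** The cuts with $\log O_0(A)>L$ are nested. Their union therefore has $\pi_j$-mass at most $e^{2kh-L}=\delta/(4k)$ for each $j<k$. The same holds for the complements of the cuts with $\log O_0(A)<-L$. Except with probability $\delta/2$, no anchor falls in either union.

Let $N=\prod_{j<k}\mathbb E_{\pi_j}e^{g_j}$. Equation 7 gives $\mathbb EN^{\pm\lambda}\le e^{k\theta^2}$. So $|\log N|\le hs\le kh-T$ except with probability $2e^{-\ell}$.

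On these events, let $A$ be an extreme cut that is still a cut of $\pi_k$, and let $\sigma\in\mathbb B(\pi_0,T)$. If $A$ contains no anchor, it had weight $h$ at every step, so

$$\pi_k(A)=e^{kh}\pi_0(A)/N\ge e^T\pi_0(A)\ge\sigma(A).$$

Otherwise $A$ contains every anchor. Then $A^c$ had weight $-h$ at every step, so

$$\pi_k(A^c)=e^{-kh}\pi_0(A^c)/N\le e^{-T}\pi_0(A^c)\le\sigma(A^c).$$

**Conclusion.** Since $\log z\le z/e$, we have $2L/h+3\le10k/(h\delta)$. The total failure probability is thus at most $\delta/2+(2L/h+3)e^{-\ell}\le\delta$. Lemma 3 completes the proof. □

### B.3 PROOF OF THEOREM 3

The function $\psi$ is nondecreasing and Lipschitz, with $\psi(0)=0$. It equals $\tau$ on $[w,\infty)$ and $-\tau$ on $(-\infty,-w]$. For $y\ge0$ and $z=e^y-1$,

$$\psi(y)+\psi(-y)=\min(z,\tau)-\min\Big(\frac z{1+z},\tau\Big)\in\Big[0,\frac{\tau^2}{1+\tau}\Big].\tag{9}$$

The derivative of a difference of residuals is bounded in absolute value by a constant multiple of that difference. By Grönwall's inequality, the flow preserves the ordering of the residuals, including ties.

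Fix $t_1>0$. For $t\in[0,t_1]$, let $S(t)=2w+\gamma(t_1-t)$ and $V(t)=\mathrm{OPT}_f(\pi_t,S(t))$. We must show $V(t_1)\le V(0)$. Since $V$ is continuous, it suffices to show that for each $t<t_1$ we have $V(t+s)\le V(t)$ for all small $s>0$.

Write $x=x_{\pi_t}$ and $S=S(t)$. By Lemma 2, $V(t)$ is attained at some $\sigma\propto\pi_t\exp(\operatorname{clip}(x,c,c+S))$. Let $A=\{x\ge c+S\}$ and $B=\{x\le c\}$. If either set is empty, then $d(\pi_t,\sigma)<S$, so $\sigma$ remains feasible for small $s$.

Otherwise, define $\sigma_s$ to equal $\sigma(C)\,\pi_{t+s}(\cdot\mid C)$ on each $C\in\{A,B\}$, and to equal $\sigma$ elsewhere. On each $C$, both $f'_+(\sigma_s/\pi^*)$ and $1-\sigma_s/\sigma$ are nonincreasing in $x$, and the latter has zero mean under $\sigma(\cdot\mid C)$. Convexity and Chebyshev's association inequality give

$$D_f(\sigma)-D_f(\sigma_s)\ge\sum_{a\in A\cup B}\sigma(a)\,f'_+\Big(\frac{\sigma_s(a)}{\pi^*(a)}\Big)\Big(1-\frac{\sigma_s(a)}{\sigma(a)}\Big)\ge0.$$

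It remains to check that $\sigma_s$ is feasible. The ratio $\sigma_s/\pi_{t+s}$ is constant on $A$ and constant on $B$. For small $s$, its other values lie between these two constants. Hence

$$d(\pi_{t+s},\sigma_s)=S-s\Gamma+o(s),\qquad\Gamma=\mathbb E\big[\psi(x_a-x_m)-\psi(x_b-x_m)\big],$$

where $a\sim\pi_t(\cdot\mid A)$, $b\sim\pi_t(\cdot\mid B)$ and $m\sim\pi_t$ are independent.

By Equation 9, the conditional expectation is at least $\tau$ given $m\in A$, and at least $\tau-\frac{\tau^2}{2(1+\tau)}$ given $m\in B$. For any other $m$, the gaps $x_a-x_m$ and $x_m-x_b$ are positive and sum to at least $2w$, so the integrand is at least $\tau$. Thus $\Gamma>\gamma$, and $\sigma_s$ is feasible for small $s$.

The last assertion follows from $D_{\rm fwd}(\pi)-D_{\rm fwd}(\sigma)=\mathbb E_{\pi^*}\log(\sigma/\pi)\le d(\pi,\sigma)$. □

### B.4 PROOF OF THEOREM 4

**Part 1.** Take $\pi_0=(\epsilon,1-2\epsilon,\epsilon)$ and $\pi^*\propto(1,1,e^{-1/\epsilon})$. Write a policy as $\pi\propto\pi_0\cdot(e^u,1,e^v)$. As $\epsilon\to0$, uniformly over bounded $u$ and $v$,

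$$D_{\rm fwd}(\pi)=\tfrac12\log\tfrac1{4\epsilon}-\tfrac u2+o(1),\qquad D_{\rm rev}(\pi)=\log2+e^v+o(1).$$

Both $(u,v)=(T,0)$ and $(0,-T)$ lie in $\mathbb B(\pi_0,T)$. Meeting both benchmarks therefore forces $u\ge T-o(1)$ and $v\le-T+o(1)$. Then $d(\pi_0,\pi)\ge2T-o(1)>2R$.

**Part 2.** Let $\beta=1$, and define $q$ by $\log(1-q)=-(T-R)/2$. Consider two problems.

- Problem I has $\pi_{\rm ref}=(1-q,q)$ and $r=(0,-T)$.
- Problem II has $\pi_{\rm ref}=((1-\epsilon)(1-q),(1-\epsilon)q,\epsilon)$ and $r=(0,-T,2\log\frac1\epsilon)$.

Let $U=\sum_{j<k}g_j(1)$. The total weight of every action lies in $[-R,R]$.

Suppose first that $\Pr_{\rm I}(U\le0)\ge1/2$. In Problem I, $\mathrm{OPT}_{\rm fwd}(\pi_0,T)=0$. When $U\le0$, the log-odds of action 1 have risen by at most $R$, whereas reaching $\pi^*$ requires $T$. So $D_{\rm fwd}(\pi_k)\ge c_1$, where $c_1>0$ is the forward divergence of the policy proportional to $(1-q,qe^{-R})$.

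Suppose instead that $\Pr_{\rm I}(U>0)>1/2$. In Problem II, $\pi_j(3)\le\epsilon e^{2R}$ for all $j\le k$. Fix one of the finitely many sequences of draws from $\{1,2\}$. By continuity and induction on $j$, its probability and the weights of actions 1 and 2 converge to their values in Problem I as $\epsilon\to0$. For averaged weights, draws containing action 3 contribute a vanishing amount. Hence $\Pr_{\rm II}(U>0)>1/2$ for small $\epsilon$.

In Problem II, $\pi^*(3)=1-O(\epsilon)$. Thus $D_{\rm fwd}(\pi)=-\log\pi(3)+o(1)$ uniformly on $\mathbb B(\pi_0,2T)$, and

$$\mathrm{OPT}_{\rm fwd}(\pi_0,T)\le\log\tfrac1\epsilon-T+o(1).$$

When $U>0$, we have $\pi_k(3)\le\epsilon e^R/((1-\epsilon)(1-q))$. The gap to the benchmark is then at least

$$T-R+\log(1-q)-o(1)=\tfrac12(T-R)-o(1).$$

The claim follows with $c=\min\{c_1,(T-R)/3\}$. □

## C LIMITATION

All results concern the single-prompt tabular model used to analyze MCPO. In Theorem 2 the normalizer is sampled, but the update is still applied to the whole table, so the bounds count steps and not reward evaluations. The constant $1-e^{-h}$ is shown to be sharp for one step. Over many steps, it is shown to be sharp only to first order in $h$. The hard problem in Theorem 4(2) depends on the rule and on $G$, so large groups may still help on a fixed problem. We report no experiments and make no claim about neural policies with shared parameters.
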